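\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2.3cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\title{Redundant Traces and the Order Types of\\ Nonuniversal Innovation Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Spec}{\operatorname{Spec}_{\mathrm{inn}}}
\newcommand{\TTvis}{\operatorname{TTvis}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\uh}{\upharpoonright}

\begin{document}
\maketitle

\begin{abstract}
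The innovation spectrum of a binary sequence, introduced by Leshem, is the set
of Turing degrees of its traces, the error sequences of computable predictors
along computable schedules. We ask which partial orders occur as spectra. We
prove that every spectrum is closed under Turing joins or is universal, meaning
that every countable partial order embeds into it. Conversely, every countable
upper semilattice with a greatest element is isomorphic to the spectrum of a
Schnorr random sequence. This classifies the nonuniversal spectra, including all
finite ones, up to isomorphism. We also characterize the nonuniversal spectra
with a high lower bound as sets of degrees. A Turing degree is high exactly when
it contains a computably random sequence that is computable from each of its
traces. The spectrum of almost every sequence is not an upper semilattice, and
we do not classify the universal spectra.
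\end{abstract}

\section{Introduction}

An observer who guesses some bits of a sequence from their past, and keeps only
the record of which guesses were wrong, may lose information about the sequence.
Leshem \cite{Leshem} introduced an invariant describing what can be retained.
For a total computable predictor $P:2^{<\omega}\to\{0,1\}$ and an infinite
computable schedule $S=\{s_0<s_1<\cdots\}$, the \emph{trace} of $X\in2^\omega$ is
\[
 J^X_{P,S}(k)=X(s_k)+P(X\uh s_k)\pmod 2 .
\]
The \emph{innovation spectrum} $\Spec(X)$ is the set of Turing degrees of all
traces of $X$. It is countable, has greatest element $\deg_T(X)$, and is
contained in
\[
 \TTvis(X)=\{\deg_T(C):C\leq_{tt}X\}.
\]
We study the inverse question: \emph{which partial orders, and which sets of
Turing degrees, are innovation spectra?}

Three results of \cite{Leshem} bear on it. Any countable set of degrees is
contained in some spectrum (Theorem~4.5 there), with no control over the other
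degrees that appear. A sequence of minimal degree has at most two degrees in its
spectrum (Proposition~4.1). Finally, if $X$ has a \emph{predictable reservoir},
that is, an identically zero trace, then $\Spec(X)=\TTvis(X)$ (Theorem~5.9).
Together with the hyperimmune-free form of the initial segment theorem of Lachlan
and Lebeuf \cite{LachlanLebeuf,Lerman}, the last result realizes every countable
upper semilattice with a least and a greatest element. Those examples all contain
$\mathbf0$. They give no obstruction, and they say nothing about the
\emph{reservoir-immune} sequences, which have no predictable reservoir.

The question is also related to the failure of van Lambalgen's theorem
\cite{vanLambalgen} for weak randomness notions. The two halves of a
Martin-L\"of random sequence are Turing incomparable. Franklin and Stephan
\cite{FranklinStephan} showed that van Lambalgen's theorem fails for Schnorr and
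computable randomness in every high degree. Prescribing a spectrum requires
control over all computable schedules at once, and over all the masks that a
predictor can apply.

Call a partial order \emph{universal} if every countable partial order embeds
into it. Finite orders, well-founded orders, orders without infinite antichains,
and orders without a copy of $\mathbb Q$ are all nonuniversal. For a sequence $Z$
with columns $Z^{[0]},Z^{[1]},\ldots$, put
\[
 \Up(Z)=\{\deg_T(C): C\leq_{tt}Z\text{ and }Z^{[i]}\leq_TC\text{ for some }i\}.
\]
A set $H$ is \emph{high} if $\emptyset''\leq_TH'$. We do not require
$H\leq_T\emptyset'$.

\begin{theorem}[Main theorem: dichotomy and realization]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every innovation spectrum is closed under Turing joins or is universal.
\item Every countable upper semilattice with a greatest element is isomorphic to
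the spectrum of a Schnorr random sequence. Hence a nonuniversal partial order is
isomorphic to a spectrum if and only if it is a countable upper semilattice with
a greatest element.
\item A nonuniversal set of Turing degrees with a high lower bound is a spectrum
if and only if it equals $\Up(Z)$ for some $Z$. In that case it is the spectrum
of a Schnorr random sequence.
\item The set $\{\mathbf a\}$ is the spectrum of a computably random sequence if
and only if $\mathbf a$ is high. It is the spectrum of some sequence whenever
$\mathbf0<\mathbf a\leq\mathbf0'$.
\item For almost every $X$ in the fair-coin measure, the partial order $\Spec(X)$
is not an upper semilattice.
\end{enumerate}
\end{theorem}

Clause~(i) is Theorem~\ref{thm:dichotomy}, clause~(ii) is
Corollary~\ref{cor:types}, and clause~(iii) is Corollary~\ref{cor:sets}.
Clause~(iv) combines Theorems~\ref{thm:high} and~\ref{thm:delta2}. Clause~(v),
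which is Proposition~\ref{prop:typical}, shows that nonuniversality cannot be
dropped from~(ii).

The obstruction in~(i) comes from \emph{redundant} traces, which can be recovered
after infinitely many of their innovations are deleted. The deleted positions act
as a reservoir for anyone who holds the remaining ones. The realizations use two
constructions. The first is a block code from which every trace decodes some
column of $Z$, while designated traces decode nothing more. The second is a
variant of the Lachlan--Lebeuf construction for total functionals, in which
representatives of all the degrees are listed uniformly by the top one. The list
is what allows us to remove the least element.

Section~2 fixes notation and Section~3 proves the dichotomy. Section~4 constructs
the code and characterizes spectra as sets of degrees. Section~5 realizes the
semilattices. Section~6 treats spectra with one element.

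\section{Traces and spectra: notation and background}

\subsection{Channels and randomness}

We write $+$ for addition of bits modulo $2$ and $\oplus$ for the Turing join.
For an infinite set $T$, let $X|T$ be the subsequence of $X$ on $T$. Fix a
computable partition of $\omega$ into infinite sets $\omega^{[i]}$, and put
$Z^{[i]}=Z|\omega^{[i]}$.

A \emph{channel} is a pair $(P,S)$ as in the introduction. The full innovation
sequence is $I^X_P(n)=X(n)+P(X\uh n)$, so $J^X_{P,S}=I^X_P|S$. We use the
following facts from \cite[Propositions 2.4, 2.10, 3.3 and 5.4]{Leshem}. The map
$X\mapsto I^X_P$ is a computable homeomorphism preserving the fair-coin measure.
A trace of a trace of $X$ is a trace of $X$. Every trace of $X$ is truth-table
reducible to $X$. A sequence has a computable trace exactly when it has a
predictable reservoir.

Martingales on strings are taken to have positive rational values. A sequence $X$
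is \emph{computably random} if every computable martingale is bounded along $X$.
By Schnorr's characterization \cite{Schnorr,DH}, it is \emph{Schnorr random}
exactly when $M(X\uh n)<h(n)$ for all large $n$, for every computable martingale
$M$ and every computable nondecreasing unbounded $h$. Ville's inequality says
that a nonnegative martingale exceeds $c$ times its initial value with
probability at most $1/c$.

\subsection{Total functionals with an oracle}

A \emph{total $H$-computable functional} is a map $2^\omega\to2^\omega$ given by
an $H$-computable sequence of truth tables. We use the same term for maps between
computable products of finite sets.

\begin{lemma}[Absorbing the oracle]
\label{lem:absorb}
Suppose that $H\leq_TB\leq_{tt}X$ and that $\Phi$ is a total $H$-computable
functional. Then $\deg_T(B\oplus\Phi(X))\in\TTvis(X)$.
\end{lemma}

\begin{proof}
Fix a machine that prints the $n$th truth table of $\Phi$ on input $n$ with
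oracle $B$. Put $D(\langle n,s\rangle)=1$ if it halts in exactly $s$ steps and
the printed table has value $1$ on $X$. Otherwise put $D(\langle n,s\rangle)=0$.
Since $B\leq_{tt}X$, this procedure halts with any oracle in place of $X$, so
$D\leq_{tt}X$. As $B$ computes the halting times,
$B\oplus D\equiv_TB\oplus\Phi(X)$.
\end{proof}

\section{Redundancy and the semilattice dichotomy}

\begin{definition}[Redundancy and saturation]
A sequence $Y$ is \emph{redundant} if $Y\leq_TJ^Y_{Q,T}$ for some channel $(Q,T)$
with $\omega\setminus T$ infinite. A sequence $X$ is \emph{saturated} if
$\Spec(X)$ is upward closed in $\TTvis(X)$.
\end{definition}

The next lemma adapts the proof of the predictable-reservoir theorem
\cite[Theorem 5.9]{Leshem}, which corresponds to the case of a computable $Y$.

\begin{lemma}[Relative reservoirs]
\label{lem:reservoir}
If $Y$ is a redundant trace of $X$ and $C\leq_{tt}X$, then
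$\deg_T(Y\oplus C)\in\Spec(X)$.
\end{lemma}

\begin{proof}
Let $(Q,T)$ witness redundancy. Replacing $Y$ by $I^Y_Q$, which is a trace of $X$
of the same degree, we may assume that $Y=J^X_{P,S}$ and $Y\leq_TY|T$. Write
$C(n)=\theta_n(X\uh u(n))$ with $u$ and the tables $\theta_n$ computable. Choose
a computable increasing sequence $k_n\notin T$ with $s_{k_n}\geq u(n)$. Define
\[
 P^*(\sigma)=P(\sigma)+\theta_n(\sigma\uh u(n))\qquad\text{if }|\sigma|=s_{k_n},
\]
and $P^*=P$ at other lengths. The trace $W=J^X_{P^*,S}$ satisfies
$W(k_n)=Y(k_n)+C(n)$ and agrees with $Y$ elsewhere. Thus $W\leq_TY\oplus C$.
Conversely, $W|T=Y|T$ computes $Y$, and $W\oplus Y$ computes $C$.
\end{proof}

\begin{theorem}[Semilattice dichotomy]
\label{thm:dichotomy}
If $\Spec(X)$ is nonuniversal, then $X$ is saturated. If $X$ is saturated, then
$\Spec(X)$ is closed under Turing joins.
\end{theorem}

\begin{proof}
The second statement holds because $\TTvis(X)$ is closed under joins. For the
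first, suppose that $X$ is not saturated. By Lemma~\ref{lem:reservoir}, some
trace $Y$ of $X$ is not redundant. For infinite computable $T,T'$ we claim that
\[
 Y|T\leq_TY|T'\quad\Longleftrightarrow\quad T\setminus T'\text{ is finite}.
\]
The implication from right to left is clear. Suppose that $Y|T\leq_TY|T'$ and
that $D=T\setminus T'$ is infinite. Then $Y|(\omega\setminus D)$ computes $Y|T'$,
hence $Y|D$, hence $Y$. This makes $Y$ redundant, a contradiction.

Each $Y|T$ is a trace of $X$. So $\Spec(X)$ contains a copy of the nonzero part
of the algebra of computable sets modulo finite sets, which is the countable
atomless Boolean algebra. Every countable partial order embeds into the nonzero
part of the Boolean algebra generated by its principal lower sets, and every
countable Boolean algebra embeds into the atomless one. Hence $\Spec(X)$ is
universal.
\end{proof}

\begin{remark}[Minimal elements]
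\label{rem:minimal}
A trace whose degree is minimal in $\Spec(X)$ is computable from its even bits,
so it is redundant. Thus in every spectrum, universal or not, a minimal element
has a join with every other element.
\end{remark}

\begin{proposition}[Typical spectra lack joins]
\label{prop:typical}
For almost every $X$, some two elements of $\Spec(X)$ have no least upper bound
in $\Spec(X)$.
\end{proposition}

\begin{proof}
Let $A(k),B(k),C(k),D(k)$ be the bits of $X$ at $4k,4k+1,4k+2,4k+3$. With
coordinatewise operations, and with triples denoting interleavings, the following
are traces of $X$:
\[
 Y_0=D,\qquad Y_1=D+(1+A)C,\qquad U_0=(A,C,D),\qquad U_1=(A,C+AB,D).
\]
Since $(1+A)(C+AB)=(1+A)C$, each $U_i$ computes both $Y_0$ and $Y_1$. It suffices
to show that almost no $X$ has a trace $W$ with
$Y_0\oplus Y_1\leq_TW\leq_TU_0,U_1$.

Suppose otherwise. Then one channel $(P,S)$ and three fixed Turing functionals
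witness these reductions on a Borel set $\mathcal G$ of positive measure. Choose
a cylinder $[\rho]$ in which $\mathcal G$ has relative measure greater than
$7/8$. Fix $k$ with $4k\geq|\rho|$ and put $n=4k+2$.

Assume first that $n\in S$. Obtain $X^B$ and $X^C$ from $X$ by flipping $B(k)$
and $C(k)$, respectively. Both flips preserve the measure on $[\rho]$, so some
$X$ with $A(k)=1$ has $X,X^B,X^C\in\mathcal G$. Now $X$ and $X^B$ have the same
$U_0$, while $X^B$ and $X^C$ have the same $U_1$. Hence $X$ and $X^C$ have the
same $W$. This is impossible, since they first differ at a scheduled position.

Assume next that $n\notin S$. Let $X^*$ be the sequence whose $P$-innovations
differ from those of $X$ exactly at $n$. This map also preserves the measure on
$[\rho]$, so some $X$ with $A(k)=0$ has $X,X^*\in\mathcal G$. These two sequences
have the same $W$, hence the same $Y_0+Y_1=(1+A)C$. But both have $A(k)=0$, and
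they differ at $C(k)$.
\end{proof}

\section{Coding into all traces and exact realization}

\subsection{Blocks and active indices}

Let $(P_e,S_e,M_e)$ enumerate all triples consisting of a partial computable
predictor, a partial computable characteristic function, and a partial computable
rational-valued function on strings. The index $e$ is \emph{valid up to $n$} if
$P_e$ is defined on strings of length below $n$, $S_e$ is defined below $n$, and
$M_e$ is a martingale on strings of length at most $n$. This is a $\Sigma^0_1$
condition. The index is \emph{proper} if it is valid up to every $n$ and $S_e$ is
infinite. Every channel and every computable martingale occurs with a proper
index.

Fix a high set $H$. Properness is $\Pi^0_2$, so the limit lemma gives a function
$g\leq_TH$ with values in $\{0,1\}$ such that $\lim_sg(e,s)$ is $1$ for proper
$e$ and $0$ otherwise. Define computable sequences by
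\[
 v_k=2^{(k+1)(3k+2)},\qquad V_k=v_0v_1\cdots v_k,\qquad 2^{N_k}=2^{k+2}V_k^2 .
\]

\begin{lemma}[Active indices]
\label{lem:active}
There are $H$-computable sequences $0=\ell_0<\ell_1<\cdots$ and
$E_k\subseteq\{e:e<k\}$ such that:
\begin{enumerate}[label=(\roman*)]
\item every $e\in E_k$ is valid up to $\ell_{k+1}$, and $\ell_{k+1}$ is the least
$n>\ell_k$ with $|S_e\cap[\ell_k,n)|\geq(k+1)N_k$ for all $e\in E_k$;
\item every proper index belongs to $E_k$ for all large $k$;
\item $k\mapsto\ell_k$ eventually exceeds every computable function.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\ell_k$, search for $s\geq k$ such that $s$ steps of computation
verify~(i), for some value of $\ell_{k+1}$, with $E_k=\{e<k:g(e,s)=1\}$. The
search halts, since for large $s$ this is the set of proper indices below $k$.
Clause~(ii) follows from $s\geq k$. If $t$ is computable and strictly increasing,
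its range is $S_e$ for a proper $e$. For large $k$ this set has at least $k+2$
elements below $\ell_{k+1}$, so $\ell_{k+1}>t(k+1)$.
\end{proof}

We call $[\ell_k,\ell_{k+1})$ \emph{block $k$}. Its right endpoint can be
computed from $k$, $\ell_k$ and $E_k$ with no oracle. Each block will announce
the next set $E_{k+1}$. Nies, Stephan and Terwijn \cite{NST} use announcements of
this kind to code a high degree into a computably random sequence. Here they must
be readable through every channel, which we arrange with random codebooks.

\subsection{The code}

\begin{theorem}[Coding into all traces]
\label{thm:code}
Let $H$ be high. There are total $H$-computable functionals $\Gamma$ and $\Delta$
such that, for every $Z$, the sequence $X=\Gamma(Z)$ has these properties:
\begin{enumerate}[label=(\roman*)]
\item every trace of $X$ computes $H\oplus Z^{[i]}$ for some $i$;
\item $X|T\equiv_TH\oplus Z^{[i]}$ for every $i$ and every infinite computable
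$T\subseteq\omega^{[i]}$;
\item $\Delta(X)=Z$;
\item $X$ is Schnorr random.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Codebooks.} In block $k$, give a position $x\in\omega^{[i]}$ the
\emph{class} $\min(i,k)$. For $e\in E_k$, some class contains at least $N_k$
positions of $S_e$ in this block. Let $j(e,k)$ be the least such class.

A \emph{message} is a string of length $3k+2$. A \emph{codebook} assigns a bit
$w(x,m)$ to each position $x$ of the block and each message $m$. For each of the
$v_k$ vectors $\vec m=(m_0,\ldots,m_k)$ of messages, let $w(\vec m)$ be the word
on the block that has the bit $w(x,m_j)$ at each position $x$ of class $j$.

We define sets $\Sigma_k\subseteq2^{\ell_k}$ recursively, starting from the set
containing the empty string. Choose the lexicographically first codebook for
block $k$ that satisfies the following for every $e\in E_k$.
\begin{enumerate}[label=(C\arabic*)]
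\item If $\sigma,\sigma'\in\Sigma_k$ and $m_{j(e,k)}\neq m'_{j(e,k)}$, then the
$P_e$-innovations of $\sigma w(\vec m)$ and $\sigma'w(\vec m')$ differ at some
position of $S_e$ in block $k$.
\item For $\ell_k\leq n\leq\ell_{k+1}$,
\[
 \sum_{\sigma\in\Sigma_k}\sum_{\vec m}M_e\bigl((\sigma w(\vec m))\uh n\bigr)
 \leq2(k+1)v_k\sum_{\sigma\in\Sigma_k}M_e(\sigma).
\]
\end{enumerate}
Let $\Sigma_{k+1}$ consist of all the words $\sigma w(\vec m)$ with
$\sigma\in\Sigma_k$. By induction there are at most $V_k$ pairs
$(\sigma,\vec m)$.

To see that such a codebook exists, choose its bits by independent fair tosses
and reveal them position by position. Fix the data in~(C1). At a scheduled
position of class $j(e,k)$, both predictions are already determined, and the two
source bits are fresh and independent. The innovations therefore agree with
conditional probability $1/2$. So (C1) fails with probability at most
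$kV_k^22^{-N_k}\leq1/4$. The left side of~(C2) is a nonnegative martingale in
$n$, with initial value $v_k\sum_\sigma M_e(\sigma)$. By Ville's inequality, (C2)
fails with probability at most $k/(2k+2)<1/2$. Thus a suitable codebook exists.
By Lemma~\ref{lem:active}(i), it can be found from $(k,\ell_k,\Sigma_k,E_k)$ with
no oracle.

\smallskip
\emph{Encoding.} On block $k$, let $X=\Gamma(Z)$ be $w(\vec m)$, where
\[
 m_j=\bigl(E_{k+1},\ H(k),\ Z^{[j]}\uh k,\ Z\uh j\bigr)\qquad(j\leq k).
\]
Here $E_{k+1}$ takes $k+1$ bits and $Z\uh j$ is padded to $k$ bits. The blocks
and codebooks do not depend on $Z$, so $\Gamma$ is total and $H$-computable.
Also $X\uh\ell_k\in\Sigma_k$ for all $k$.

\smallskip
\emph{Decoding.} Let $Y$ be the trace of $X$ through a channel with proper index
$e$, and suppose that $e\in E_k$ for all $k\geq k_0$. Give the decoder
$(k_0,\ell_{k_0},\Sigma_{k_0},E_{k_0})$. From $(k,\ell_k,\Sigma_k,E_k)$ it
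computes $\ell_{k+1}$, the codebook, $\Sigma_{k+1}$ and $j(e,k)$. It then finds
$\sigma\in\Sigma_k$ and $\vec m$ such that the trace of $\sigma w(\vec m)$ agrees
with $Y$ in block $k$. By~(C1), the message $m_{j(e,k)}$ is the true one. It
contains $E_{k+1}$, so the decoder can continue.

Thus $Y$ computes $H$, the numbers $j_k=j(e,k)$, and the strings $Z^{[j_k]}\uh k$
and $Z\uh j_k$ for $k\geq k_0$. If $j_k=i$ infinitely often, then $Y$ computes
$Z^{[i]}$. If no value recurs infinitely often, then $j_k\to\infty$ and $Y$
computes $Z$. This proves~(i).

For a schedule $T\subseteq\omega^{[i]}$ we have $j_k=i$ for all large $k$, so
$H\oplus Z^{[i]}\leq_TX|T$. In every block $k\geq i$, the bits of $X$ on $T$
depend only on the codebook and on $m_i$. These are computable from
$H\oplus Z^{[i]}$ and the fixed string $Z\uh i$. This proves~(ii).

To compute bit $n$ of $\Delta(X)$, use $H$ to find $k$ and $e\in E_k$ with
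$j(e,k)=n+1$. Such a pair exists because $\omega^{[n+1]}$ is a schedule. Decode
$m_{n+1}$ from block $k$ as above and read off $Z(n)$. If no pair
$(\sigma,\vec m)$ matches the input, output $0$. This proves~(iii).

\smallskip
\emph{Randomness.} Put $b(k)=\prod_{i\leq k}2(i+1)v_i$. For proper $e$,
iterating~(C2) gives an integer $c$ such that $M_e(X\uh n)\leq c\,b(k)$ for all
large $k$ and all $n$ in block $k$. Let $h$ be computable, nondecreasing and
unbounded. By Lemma~\ref{lem:active}(iii), $h(\ell_k)>c\,b(k)$ for all large $k$.
Hence $M_e(X\uh n)<h(n)$ for all large $n$, which proves~(iv).
\end{proof}

\subsection{Spectra as sets of degrees}

\begin{theorem}[Exact realization]
\label{thm:exact}
Suppose that all columns of $Z$ compute the same high set $H$. Then there is a
Schnorr random $X\equiv_TZ$ with $\Spec(X)=\Up(Z)$.
\end{theorem}

\begin{proof}
Let $X=\Gamma(Z)$. Both $X$ and $Z$ compute $H$, so $X\equiv_TZ$.

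Let $Y$ be a trace of $X$. It computes some $Z^{[i]}$, and it is the value at $Z$
of a total $H$-computable functional. Lemma~\ref{lem:absorb}, applied to
$H\leq_TZ^{[i]}\leq_{tt}Z$, gives
$\deg_T(Y)=\deg_T(Z^{[i]}\oplus Y)\in\TTvis(Z)$. Hence $\deg_T(Y)\in\Up(Z)$.

Conversely, let $Z^{[i]}\leq_TC\leq_{tt}Z$. By Theorem~\ref{thm:code}(ii), the
trace $X^{[i]}$ is redundant and has the degree of $Z^{[i]}$. Since
$Z=\Delta(X)$, the sequence $C$ is the value at $X$ of a total $H$-computable
functional. Lemma~\ref{lem:absorb} gives
$\deg_T(C)=\deg_T(X^{[i]}\oplus C)\in\TTvis(X)$. Lemma~\ref{lem:reservoir} then
places this degree in $\Spec(X)$.
\end{proof}

In particular, every nonempty countable antichain of degrees with a high lower
bound is exactly the set of minimal elements of some spectrum.

\begin{corollary}[Characterization above a high degree]
\label{cor:sets}
Let $\mathcal C$ be a nonuniversal set of Turing degrees with a high lower bound.
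The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal C$ is an innovation spectrum;
\item $\mathcal C=\Up(Z)$ for some $Z$;
\item $\mathcal C$ is the spectrum of a Schnorr random sequence.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $H$ be a high lower bound. The degrees of the columns of $Z$ belong to
$\Up(Z)$, so (ii) implies (iii) by Theorem~\ref{thm:exact}. Trivially (iii)
implies~(i).

For (i)$\Rightarrow$(ii), we first list all channels uniformly in $H$. Given a
pair $(e,s_0)$, define a channel one length at a time. At length $n$, search for
$s\geq s_0$ such that either $g(e,s)=0$, or $s$ steps show that $e$ is valid up
to some $n'>n$ and that $S_e$ meets $[n,n')$. The search halts. If $g(e,s)=0$,
abandon $e$: from $n$ on, predict $0$ and schedule every position. Otherwise copy
$P_e$ and $S_e$ at length $n$. The result is always a computable channel, and
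every channel arises from a proper $e$ and a large $s_0$.

Now let $\mathcal C=\Spec(X)$, and let $Z^{[i]}$ be the trace of $X$ through the
$i$th channel of this list. Then $\mathcal C\subseteq\Up(Z)$. Suppose that
$Z^{[i]}\leq_TC\leq_{tt}Z$. The sequence $Z$, and hence $C$, is the value at $X$
of a total $H$-computable functional. Since $H\leq_TZ^{[i]}\leq_{tt}X$,
Lemma~\ref{lem:absorb} gives $\deg_T(C)\in\TTvis(X)$. By
Theorem~\ref{thm:dichotomy}, $X$ is saturated, so $\deg_T(C)\in\mathcal C$.
\end{proof}

\begin{remark}[Closure under joins does not suffice]
Every cone contains a two-element chain that is not a spectrum. Given $B$, the
relativized hyperimmune-free basis theorem \cite{JockuschSoare} provides an $R$,
Martin-L\"of random relative to $B$, such that every function computable from
$B\oplus R$ has a $B$-computable bound. Suppose that
$\Spec(X)=\{\deg_T(B),\deg_T(B\oplus R)\}$. The even part $R_0$ of $R$ is
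computable from $X$ within a $B$-computable time bound, so it is the value at $X$
of a total $B$-computable functional. A trace of degree $\deg_T(B)$ is redundant
by Remark~\ref{rem:minimal}. Lemmas~\ref{lem:absorb} and~\ref{lem:reservoir} now
put $\deg_T(B\oplus R_0)$ in the spectrum. By van Lambalgen's theorem this is a
third degree.
\end{remark}

\section{Realizing countable semilattices}

Fix a countable upper semilattice $(L,\leq,\vee)$ with greatest element $\top$.
Take its underlying set to be an initial segment of $\omega$. The order need not
be computable. We shall construct $Z$ with $\Up(Z)\cong L$.

Tables, interpolation and splitting trees are the classical tools for initial
segments \cite{LachlanLebeuf,Lerman}, and the gluing below is in the style of
J\'onsson \cite{Jonsson} and Pudl\'ak \cite{Pudlak}. To obtain a uniform list of
representatives, we give every element of $L$ a coordinate from the start and
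impose the relations of $L$ one at a time.

\subsection{Tables}

A \emph{rule} is a triple $(p,q,r)$ from $L$ with $r\leq p\vee q$. Fix a list of
all rules, with repetitions allowed. A set $\tau\subseteq L$ \emph{obeys} the
rule if $p,q\in\tau$ implies $r\in\tau$. An \emph{$n$-type} is a finite subset of
$L\setminus\{\top\}$ obeying the first $n$ rules. The $n$-types are closed under
intersection.

\begin{definition}[Tables and morphisms]
An \emph{$n$-table} is a nonempty finite set with equivalence relations
$\equiv_p$, for $p\in L$, such that
\[
 t(a,b)=\{p:a\equiv_pb\}
\]
is an $n$-type whenever $a\neq b$. Products carry the coordinatewise relations. A
\emph{morphism} is a map preserving every $\equiv_p$. An \emph{embedding} also
reflects them.
\end{definition}

In a table all but finitely many of the relations are equality, so tables are
finite objects. Finite products of $n$-tables are $n$-tables. For each $n$, fix a
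computable list $(\Theta_{n,k})_k$ in which every $n$-table occurs infinitely
often up to isomorphism, and put
\[
 \Omega_n=\prod_k\Theta_{n,k}.
\]
The product of any computable sequence of $n$-tables embeds computably into any
cylinder of $\Omega_n$: place the factors at suitable coordinates and keep the
other coordinates constant. In particular, $\Omega_n$ and $\Omega_{n+1}$ embed
into every cylinder of $\Omega_n$.

\begin{lemma}[Gluing]
\label{lem:glue}
Let $\Xi,\Theta$ be $n$-tables and let $a\neq b$ be points of $\Xi$. One can
effectively embed $\Theta$ into an $n$-table $\Theta^+$ such that, whenever
$c,d\in\Theta$ and $t(c,d)\supseteq t(a,b)$, there are morphisms
$f_1,f_2,f_3:\Xi\to\Theta^+$ with
\[
 c=f_1(a),\qquad f_1(b)=f_2(a),\qquad f_2(b)=f_3(a),\qquad f_3(b)=d .
\]
\end{lemma}

\begin{proof}
For $c=d$ use constant maps. The other pairs can be treated one after another, so
consider a single pair $c\neq d$. Attach three copies of $\Xi$ to $\Theta$ by the
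displayed identifications. This gives a cycle of four pieces meeting at four
junctions. Let $\equiv_p$ be the equivalence relation generated by the relations
$\equiv_p$ of the pieces.

Given points $u,v$, choose a piece containing each. Some copy of $\Xi$ is neither
of these pieces. Deleting that copy, apart from its junctions, does not change
$t(u,v)$. Indeed, if a $p$-chain enters and leaves the copy at the same junction,
it can be shortened. If it crosses the copy, then $p\in t(a,b)\subseteq t(c,d)$,
and the chain can go around through the other three pieces.

The remaining pieces form a path and meet in single points. Hence $t(u,v)$ is the
intersection of the original types of consecutive points on the route from $u$
through the intervening junctions to $v$. For $u\neq v$ this is an $n$-type, and
for $u,v\in\Theta$ it is the original type.
\end{proof}

\subsection{Canonical forms}

Fix an oracle $H$. An \emph{$n$-copy} is an $H$-computable embedding of
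$\Omega_n$ into itself. For $\tau\subseteq L$, a map $\Phi$ on $\Omega_n$ is
\emph{$\tau$-invariant} if $t(x,y)\supseteq\tau$ implies $\Phi(x)=\Phi(y)$.

\begin{lemma}[Spreading an invariance]
\label{lem:spread}
Let $a\neq b$ be points of an $n$-table $\Xi$. Suppose that
$\Phi(f(a))=\Phi(f(b))$ for every morphism $f$ from $\Xi$ into a fixed cylinder
of $\Omega_n$. Then $\Phi\circ\iota$ is $t(a,b)$-invariant for some $n$-copy
$\iota$.
\end{lemma}

\begin{proof}
Embed $\prod_k\Theta_{n,k}^+$ into the cylinder, and let $\iota$ be the
restriction to $\Omega_n$. If $t(x,y)\supseteq t(a,b)$, apply
Lemma~\ref{lem:glue} in each coordinate. This gives three morphisms from $\Xi$
into the cylinder that link $\iota(x)$ to $\iota(y)$. The value of $\Phi$ is the
same at both ends of each link.
\end{proof}

\begin{lemma}[Canonical form]
\label{lem:canon}
For every total $H$-computable $\Phi:\Omega_n\to2^\omega$ there are an $n$-copy
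$\iota$ and a finite $\tau\subseteq L$ such that
\[
 \Phi(\iota(x))=\Phi(\iota(y))\quad\Longleftrightarrow\quad t(x,y)\supseteq\tau .
\]
\end{lemma}

\begin{proof}
Call $\tau$ \emph{attainable} if it is an $n$-type or equals $L$, and
$\Phi\circ\iota$ is $\tau$-invariant for some $n$-copy $\iota$. The set $L$ is
attainable and $n$-types are finite, so there is a minimal attainable $\tau$.
After composing with a copy, assume that $\Phi$ itself is $\tau$-invariant.

We claim that every $n$-type $\tau'$ attainable for this $\Phi$ contains $\tau$.
If $\tau=L$, minimality excludes such a $\tau'$. Otherwise, pass to a copy on
which $\Phi$ is both $\tau$-invariant and $\tau'$-invariant. Apply
Lemma~\ref{lem:spread} to the three-point table with
\[
 t(a,c)=\tau,\qquad t(c,b)=\tau',\qquad t(a,b)=\tau\cap\tau'.
\]
It shows that $\tau\cap\tau'$ is attainable, and minimality gives the claim.

Put $\Xi_k=\prod_{i<k}\Theta_{n,i}$. We construct embeddings
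$\gamma_k:\Xi_k\to\Xi_{l_k}$, with $l_k$ increasing and $\gamma_{k+1}(a)$
extending $\gamma_k(a\uh k)$. They will have the property that, whenever
$t(a,b)\not\supseteq\tau$, the cylinders of $\gamma_k(a)$ and $\gamma_k(b)$ have
disjoint images under $\Phi$. Start with $l_0=0$.

Given $\gamma_k$, extend it to an embedding $\gamma$ of $\Xi_{k+1}$ by writing
the last coordinate at a later occurrence of $\Theta_{n,k}$, with constants in
between. Treat in turn the pairs $a,b\in\Xi_{k+1}$ with
$t(a,b)\not\supseteq\tau$. For such a pair there is a morphism $f$ from
$\Xi_{k+1}$ into the product of the unused coordinates with
\begin{equation}
\label{eq:split}
 \Phi(\gamma(a)f(a))\neq\Phi(\gamma(b)f(b)).
\end{equation}
If there were none, constant morphisms would give
$\Phi(\gamma(a)x)=\Phi(\gamma(b)x)$ for every tail $x$. Then
$\Phi(\gamma(a)f(a))=\Phi(\gamma(a)f(b))$ for every $f$. By
Lemma~\ref{lem:spread}, $t(a,b)$ would be attainable, contrary to the claim.

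By continuity, a truncation of $f$ to finitely many coordinates already forces a
disagreement in~\eqref{eq:split}, and $H$ can find such a truncation by search.
Append it to $\gamma$, that is, replace $\gamma$ by $c\mapsto\gamma(c)f(c)$. This
is still an embedding, and earlier disagreements persist. When all pairs have
been treated, we have $\gamma_{k+1}$.

The limit $\iota(x)=\bigcup_k\gamma_k(x\uh k)$ is an $n$-copy. The construction
gives one direction of the required equivalence and $\tau$-invariance gives the
other. Finally, if $\tau=L$, replace it by $\{\top\}$, since $\equiv_\top$ is
equality.
\end{proof}

\subsection{The construction}

\begin{theorem}[Uniform realization]
\label{thm:uniform}
For every $H$ there is a $Z$ whose columns all compute $H$ and for which
$\Up(Z)\cong L$.
\end{theorem}

\begin{proof}
For $x\in\Omega_0$, let $\pi_p(x)\in2^\omega$ code the sequence of
$\equiv_p$-classes of the coordinates of $x$. These maps are total and
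computable, uniformly in $p$. Adjoin a new least element $\bot$ to $L$ and let
$\pi_\bot$ be constantly zero.

We use the following consequence of compactness. If $\Phi,\Psi$ are total
$H$-computable on $\Omega_n$ and $\Psi$ is constant on the fibers of $\Phi$, then
\begin{equation}
\label{eq:factor}
 \Psi(x)\leq_TH\oplus\Phi(x).
\end{equation}
Indeed, each bit of $\Psi(x)$ is determined by some prefix of $\Phi(x)$, and $H$
can recognize such a prefix.

List the total $H$-computable functionals on $\Omega_0$ as $(\Phi_n)$. List also
the triples $(p,q,\Lambda)$ with $p\in L$, $q\in L\cup\{\bot\}$, $p\not\leq q$,
and $\Lambda$ a Turing functional. Neither list need be effective. We define
$H$-computable embeddings $\iota_n:\Omega_n\to\Omega_0$ with decreasing ranges,
starting from the identity. Stage $n$ has three steps.

First, apply Lemma~\ref{lem:canon} to $\Phi_n\circ\iota_n$, and let $\iota$ be
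$\iota_n$ composed with the resulting copy. On the range of $\iota$, the maps
$\Phi_n$ and $(\pi_p)_{p\in\tau_n}$ have the same fibers, for some finite
$\tau_n\subseteq L$.

Second, let $(p,q,\Lambda)$ be the $n$th triple. We find a cylinder of $\Omega_n$
on which the equation
\[
 \Lambda\bigl(H\oplus\pi_q(\iota(x))\bigr)=\pi_p(\iota(x))
\]
never holds. If no $x$ satisfies it, take the whole space. Otherwise fix such an
$x$. Let $\tau$ be the closure of $\{q\}$ under the first $n$ rules, or the empty
set if $q=\bot$. This finite set lies below $q$, so it is an $n$-type omitting
$p$. Change $x$ at a coordinate whose table has two points, of type $\tau$. The
resulting $x'$ gives the same left side and a different right side. So the
computation at $x'$ converges to a wrong value at some bit, and the same holds on
a cylinder around $x'$.

Third, embed $\Omega_{n+1}$ into this cylinder and compose with $\iota$ to obtain
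$\iota_{n+1}$.

By compactness some $G$ lies in all the ranges. Put $B_p=H\oplus\pi_p(G)$. Each
rule $(p,q,r)$ is obeyed by all types in some $\Omega_n$, so~\eqref{eq:factor}
gives $B_r\leq_TB_p\oplus B_q$. The second step gives $B_p\not\leq_TB_q$ whenever
$p\not\leq q$. Thus $p\mapsto\deg_T(B_p)$ is a join-preserving embedding of
$L\cup\{\bot\}$.

Let the columns of $Z$ list the $B_p$ with $p\in L$ in a computable order, with
repetitions if $L$ is finite. Their degrees lie in $\Up(Z)$. Conversely, suppose
that $C\leq_{tt}Z$ computes a column. Since $Z$ is the value at $G$ of a total
$H$-computable functional, $C=\Phi_n(G)$ for some $n$. By the first step
and~\eqref{eq:factor},
\[
 C\equiv_TH\oplus C\equiv_TH\oplus\bigoplus_{p\in\tau_n}\pi_p(G).
\]
No column is computable from $H$, so $\tau_n$ is nonempty. Hence $C\equiv_TB_r$
for $r=\bigvee\tau_n\in L$.
\end{proof}

\begin{corollary}[Order types of nonuniversal spectra]
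\label{cor:types}
Every countable upper semilattice with a greatest element is isomorphic to the
spectrum of a Schnorr random sequence. A nonuniversal partial order is isomorphic
to a spectrum if and only if it is such a semilattice.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:uniform} with $H$ high, and then Theorem~\ref{thm:exact}.
Necessity follows from Theorem~\ref{thm:dichotomy}, since every spectrum is
countable and has a greatest element.
\end{proof}

\section{Application: sequences computed by each of their traces}

The spectrum of $X$ has one element exactly when every trace computes $X$. In
this case the code can adapt to the true past, which gives a stronger form of
randomness.

\begin{theorem}[One-element spectra of random sequences]
\label{thm:high}
For a Turing degree $\mathbf a$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\mathbf a$ is high;
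\item $\{\mathbf a\}$ is the spectrum of a computably random sequence;
\item $\{\mathbf a\}$ is the spectrum of a Schnorr random sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). A Schnorr random sequence that is not high is
Martin-L\"of random \cite{NST}, so its even and odd parts are Turing
incomparable. Thus (iii) implies~(i).

Assume (i), and apply Lemma~\ref{lem:active} with $H\in\mathbf a$. Suppose that
$\sigma=X\uh\ell_k$ has been defined. Put $M=\sum_{e\in E_k}r_eM_e$, where an
index already in $E_{k-1}$ keeps its weight and any other receives
$r_e=2^{-k-e}/M_e(\sigma)$. Call a word on block $k$ \emph{good} if $M$ stays at
most $(1+2^{-k})M(\sigma)$ along it. By Ville's inequality, the proportion of
good words is at least $2^{-k-1}$.

For each word, the words sharing its trace through some channel in $E_k$ have
proportion at most $k2^{-N_k}$. Since $2^{k+2}k2^{-N_k}<2^{-k-1}$, we can
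greedily choose $2^{k+2}$ good words with pairwise different traces through every
channel in $E_k$. Extend $\sigma$ by the word whose number in this list codes
$(E_{k+1},H(k))$. This defines $X\leq_TH$.

In block $k$ the total capital grows by at most $2^{1-k}$ from new indices, and
then by a factor of at most $1+2^{-k}$. So it is bounded. Every proper index
eventually keeps a fixed positive weight, and therefore $X$ is computably random.

Finally, let $e\in E_k$ for all $k\geq k_0$. From $k$, $\sigma$, $E_k$ and the
weights, one can compute the list of words. The trace through channel $e$ then
identifies the chosen word, and with it $H(k)$ and the data for block $k+1$.
Starting from the finite data at $k_0$, this trace computes $H$.
\end{proof}

Without the demand for randomness, highness is not necessary.

\begin{theorem}[One-element spectra below $\mathbf0'$]
\label{thm:delta2}
If $\mathbf0<\mathbf a\leq\mathbf0'$, then $\{\mathbf a\}$ is an innovation
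spectrum.
\end{theorem}

\begin{proof}
Let $A\in\mathbf a$. By Miller and Martin \cite{MillerMartin}, there is
$f\leq_TA$ such that every function majorizing $f$ computes $A$. We may take $f$
nondecreasing with $f(n)>n$. Put $y_0=0$ and $y_{k+1}=f(y_k)$.

For every computable $u$ we have $y_{k+1}>u(y_k)$ infinitely often. Otherwise
$y_k$, and hence $f(k)\leq y_{k+1}$, would have a computable bound. Since the
maximum of two computable functions is computable, one parity class $K$ contains
infinitely many such $k$ for every computable $u$.

Define $X$ on the intervals $[y_k,y_{k+1})$ in order. For $k\in K$, let
$\sigma=X\uh y_k$. Look for the least $e\leq k$ that has not yet acted and for
which $y_{k+1}$ steps of computation produce some $s\in S_e\cap[y_k,y_{k+1})$
together with the value $P_e(\sigma0^{s-y_k})$. If there is one, it acts: take
the least such $s$ and let $X(s)$ be the opposite value. All other bits of $X$
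are $0$. Then $X\leq_TA$.

For a proper $e$, the position and the time needed are bounded by a computable
function of $y_k$, uniformly in $\sigma$. Each index acts at most once, so $e$
eventually acts. Hence $X$ has no predictable reservoir, and all its traces are
noncomputable.

Fix a trace $Y=J^X_{P,S}$. Let $d(n)$ be the least $m>n$ such that, for every
$\sigma\in2^n$, the $P$-innovations of $\sigma0^\omega$ and $X$ differ somewhere
on $S\cap[0,m)$. Since $Y$ is noncomputable, $d$ is total, and $d\leq_TY$. Taking
$\sigma=X\uh n$ shows that $X$ has a $1$ in $[n,d(n))$. So it has two $1$s in
$[n,d(d(n)))$. If the first lies in $[y_k,y_{k+1})$, the second is at least
$y_{k+2}=f(y_{k+1})\geq f(n)$. Thus $d\circ d$ majorizes $f$, and $A\leq_TY$.
\end{proof}

\begin{remark}[The interval dichotomy]
By \cite[Theorem 6.4]{Leshem}, if a trace of a Martin-L\"of random $X$ computes
$X$, then it and some finite shift of $X$ are traces of each other. Problem~6.6
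there asks how much of that theorem extends to reservoir-immune sequences. This
part fails for the computably random sequences of Theorem~\ref{thm:high}. The
even part $Y$ of such an $X$ computes $X$. If the $k$-fold shift of $X$ were a
trace of $Y$, we would have $X(j+k)=X(2t_j)+Q(Y\uh t_j)$ for some channel
$(Q,\{t_j\})$. For $j>k$ we have $j+k<2t_j$, so this equation would give $X$ a
predictable reservoir.
\end{remark}

\begin{problem}[Computably random realizations]
Is every countable upper semilattice with a greatest element isomorphic to the
spectrum of a computably random sequence?
\end{problem}

\section{Conclusion}

A single nonredundant trace makes an innovation spectrum universal. When all
traces are redundant, the spectrum is an upward closed part of $\TTvis(X)$ and
inherits its joins. For nonuniversal countable orders with a greatest element,
the existence of joins is the only restriction, and Schnorr randomness adds no
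other. Above a high degree, the nonuniversal spectra are exactly the nonuniversal
sets $\Up(Z)$, whose definition does not mention prediction.

Two parts of the inverse question remain open. We have not described the order
types of spectra that fail to be semilattices, which is the typical case. Nor
have we characterized, as sets of degrees, the nonuniversal spectra without a
high lower bound.

\end{document}
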